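# Dynamically Consistent Refinements of Binary Possibilistic Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

The refined binary possibilistic utility (RPU) of Weng (2005) was axiomatized by postulating its lexicographic order. It was conjectured to be dynamically consistent and computable by an expected utility. We show that it has neither property, and we derive from weak independence the orders that can take its place. Our main theorem describes the refinements of binary possibilistic utility (PU) that satisfy refined reduction, weak independence and continuity. Except between lotteries that are sure to be best or sure to be worst, they compare only the most plausible trajectories, by a coarsening of leximin, and one of them is finer than all the others. We then axiomatize the consistent criteria that keep the full discriminating power of RPU. These cannot refine PU, but a change of reduction rule yields an expected utility that does.

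## 1 INTRODUCTION

Qualitative decision criteria require little information, and they leave many ties. This is true of the optimistic and pessimistic utilities of Dubois and Prade (1995), and of PU, by which Giang and Shenoy (2001) unified them. A rule for breaking these ties is useful in sequential problems if it preserves weak independence, the property on which dynamic programming rests (Fargier et al. (2011)).

Several refinements are known. Godo and Zapico (2006) axiomatized lexicographic combinations of the optimistic and pessimistic utilities. Fargier and Sabbadin (2005) refined each of the two by means of leximin and leximax, and showed that the resulting criteria are expected utilities. Ben Amor et al. (2019) extended this construction to decision trees.

For PU itself, Weng (2005) introduced a reduction of lotteries that records all trajectories, together with the criterion RPU. His representation theorem (his Theorem 6) takes the whole order on two-consequence lotteries as an axiom. He left open whether RPU is dynamically consistent and whether it is an expected utility. Later, Weng (2006) obtained dynamic consistency for expected utilities over semirings and listed RPU among the examples. That result concerns the componentwise order on pairs, which is not the order of RPU and does not refine PU on refined lotteries.

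We determine which orders are compatible with weak independence. Of the order axiom of Weng (2005) we keep only the comparisons that PU already makes, and we strengthen substitutability to weak independence. We do not assume completeness. The two halves of RPU then behave in opposite ways. Leximin along a trajectory is forced, up to ties that we describe exactly. Leximax across trajectories is impossible.

Section 2 recalls RPU. Section 3 answers the two open questions and shows that the obstacle persists under a weaker reduction rule. Section 4 proves the main representation theorem. Sections 5 and 6 study what becomes possible when one gives up, respectively, the refinement of PU and the reduction rule. Section 7 concludes.

## 2 REFINED BINARY POSSIBILISTIC UTILITY

Let $X$ be a finite set of consequences with two distinguished elements $\overline{x}\neq\underline{x}$, thought of as the best and the worst. The uncertainty scale is $V=\{0<t_1<\dots<t_k<1\}$. The binary scale
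$$U_V=\{\langle\lambda,\mu\rangle\in V^2:\max(\lambda,\mu)=1\}$$
is totally ordered by $\langle\lambda,\mu\rangle\ge\langle\lambda',\mu'\rangle\iff(\lambda\ge\lambda'$ and $\mu\le\mu')$. A *basic utility assignment* is a map $u=\langle u^+,u^-\rangle:X\to U_V$ with $u(\overline{x})=\langle1,0\rangle$ and $u(\underline{x})=\langle0,1\rangle$.

Weng (2005) records a trajectory by the sorted list of its degrees, and a family of trajectories by a sorted list of such lists. We write the first as a monomial in $t_1,\dots,t_k$ and the second as a polynomial in $W=\mathbb{N}[t_1,\dots,t_k]$. His operators $\triangledown$ and $\triangle$ become sum and product. His formal definition deletes repeated entries, while his Example 2 keeps them. We keep them, and treat the other reading as a special case in Corollary 1.

Let $L$ be the set of monomials together with $0$, so that $V\subseteq L\subseteq W$. The *leximin* order on $L$ has least element $0$, and $t_1^{a_1}\cdots t_k^{a_k}>t_1^{b_1}\cdots t_k^{b_k}$ when $a_i<b_i$ at the first index where the exponents differ. The *height* $h(g)\in V$ is the least degree occurring in $g$, with $h(1)=1$ and $h(0)=0$. We use three facts.

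$(F1)$ Multiplication by a monomial is strictly increasing, and every nonempty subset of $L$ has a greatest element.

$(F2)$ $g\le h(g)$, and $h(g)>h(g')$ implies $g>h(g')\ge g'$.

$(F3)$ If $g>g'>0$, then $g=cf$ and $g'=cf'$ for monomials $c,f,f'$ with $h(f)>h(f')$.

The second part of $(F1)$ holds because $\mathbb{N}^k$ is well ordered lexicographically. In $(F3)$, take for $c$ the greatest common divisor.

For $\alpha\in W$, let $\alpha_1\ge\alpha_2\ge\cdots$ be its monomials, listed with repetition and followed by zeros, and let $h(\alpha)=h(\alpha_1)$. Then $(\alpha+\beta)_1=\max(\alpha_1,\beta_1)$ and $(\alpha\beta)_1=\alpha_1\beta_1$.

Fix a set of weights $\Lambda$ with $V\subseteq\Lambda\subseteq L$. A *lottery* is a consequence or an expression $[\lambda_1/\pi_1,\dots,\lambda_m/\pi_m]$, where the $\pi_i$ are lotteries, the $\lambda_i$ are in $\Lambda$, and some $\lambda_i$ equals $1$. For $\Lambda=V$ these are the ordinary compound possibilistic lotteries. For $\Lambda=L$ they are the normalized refined lotteries of Weng (2005), a polynomial weight standing for one branch per monomial. We abbreviate $[1/\pi_0,\lambda_1/\pi_1,\dots,\lambda_m/\pi_m]$ as $\pi_0+\lambda_1\pi_1+\dots+\lambda_m\pi_m$.

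A *trajectory* is a path from the root to a consequence that meets no zero weight. Let $\hat\pi(x)\in W$ be the sum, over the trajectories of $\pi$ ending in $x$, of the products of their weights. Define
$$RPU(\pi)=\langle\alpha,\beta\rangle=\Big\langle\sum_x\hat\pi(x)u^+(x),\ \sum_x\hat\pi(x)u^-(x)\Big\rangle,\qquad PU(\pi)=\langle h(\alpha),h(\beta)\rangle .$$
Throughout, $\langle\alpha,\beta\rangle$ and $\langle\alpha',\beta'\rangle$ denote $RPU(\pi)$ and $RPU(\pi')$. A lottery is *binary* if its only consequences are $\overline{x}$ and $\underline{x}$. Its RPU does not depend on $u$.

The *order of RPU* scans $\beta_1,\alpha_1,\beta_2,\alpha_2,\dots$ and, at the first difference, prefers the smaller $\beta_i$ or the larger $\alpha_i$. Weng (2005) imposes the following conditions on the preference relation $\succsim$.

$(RR)$ (Refined reduction) $\hat\pi=\hat\pi'\Rightarrow\pi\sim\pi'$.

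$(A1)$ (Preorder) $\succsim$ is reflexive and transitive.

$(A2^-)$ (Pessimistic monotonicity) Binary lotteries are ranked by the order of RPU.

$(A3)$ (Substitutability) $\pi\sim\pi'\Rightarrow[\lambda/\pi,\mu/\sigma]\sim[\lambda/\pi',\mu/\sigma]$.

$(B4)$ (Continuity) For each $x\in X$ there is $\langle\lambda,\mu\rangle\in U_V$ with $x\sim[\lambda/\overline{x},\mu/\underline{x}]$.

**Theorem 1 (Weng (2005), Theorem 6)** *Let $\Lambda=L$. Under $(RR)$, Axioms $(A1)$, $(A2^-)$, $(A3)$ and $(B4)$ hold if and only if $\succsim$ is the order of RPU for some $u$.*

There are two variants. Axiom $(A2^+)$ scans $\alpha_i$ before $\beta_i$. Axiom $(A2^=)$ leaves two lotteries incomparable when $\alpha_i$ and $\beta_i$ disagree at the first index with a difference.

## 3 LIMITATIONS OF COUNTING TRAJECTORIES

We consider two further axioms.

$(A2^\circ)$ (Refinement of PU) For binary lotteries, $PU(\pi)>PU(\pi')\Rightarrow\pi\succ\pi'$.

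$(C3)$ (Weak independence) $\pi\succsim\pi'\Rightarrow[\lambda/\pi,\mu/\sigma]\succsim[\lambda/\pi',\mu/\sigma]$.

Axiom $(A2^\circ)$ follows from each of $(A2^-)$, $(A2^+)$ and $(A2^=)$, and says nothing about how the ties of PU are broken. Axiom $(C3)$ expresses dynamic consistency: a choice made for a subproblem is not regretted in the whole problem. From now on we write $M=\overline{x}+\underline{x}$.

**Example 1** *Let $0<t<1$ be a degree in $V$, and let $\pi=\underline{x}+tM$ and $\pi'=\underline{x}$. Their values are $\langle t,1+t\rangle$ and $\langle0,1\rangle$, so $\pi\succ\pi'$. The values of $\pi+\overline{x}$ and $\pi'+\overline{x}$ are $\langle1+t,1+t\rangle$ and $\langle1,1\rangle$. Under $(A2^-)$ the second is strictly better, and under $(A2^=)$ they are incomparable. Exchanging $\overline{x}$ and $\underline{x}$ gives a reversal under $(A2^+)$. Thus all three versions of RPU violate $(C3)$, whether or not repetitions are deleted.*

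*Consequently RPU is not an expected utility whose probabilities at each node are determined by the weights at that node. Nor does it have the additive form $\sum_x f_x(\hat\pi(x))$ on simple lotteries, if some consequence $y$ has utility $\langle1,1\rangle$. Indeed, replacing $M$ by $y$ above would make $f_y(t)-f_y(0)$ both positive and negative under $(A2^-)$.*

This failure cannot be repaired by scanning the trajectories in another order, or by recording the order of the degrees along each of them. To show this we weaken $(RR)$.

$(RW)$ (Weak reduction) Each of the following changes, made anywhere in a lottery, gives an indifferent lottery:

1. permuting branches, deleting a branch of weight $0$, or replacing $[1/\pi]$ by $\pi$;
2. replacing a branch $1/[\lambda_1/\pi_1,\dots,\lambda_m/\pi_m]$ by the branches $\lambda_1/\pi_1,\dots,\lambda_m/\pi_m$;
3. replacing two branches $\lambda/\pi$ and $\lambda/\sigma$ by the branch $\lambda/(\pi+\sigma)$.

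These changes preserve $\hat\pi$, so $(RR)$ implies $(RW)$. They let us regroup sums and write $\lambda\pi+\lambda\sigma$ as $\lambda(\pi+\sigma)$.

**Lemma 1** *Assume $(RW)$, $(A1)$ and $(C3)$. Replacing a sublottery by a weakly preferred one gives a weakly preferred lottery. If $(B4)$ also holds, there is $u$ such that every lottery is indifferent to a binary lottery with the same RPU.*

**Proof.** By $(RW)$, a node can be rewritten as $(\cdots(\pi_0+\lambda_1\pi_1)+\cdots)+\lambda_m\pi_m$. The first claim follows by applying $(C3)$ at each node above the sublottery. For the second, let $u(x)$ be the pair given by $(B4)$. By $(RW)$ we may take $u(\overline{x})=\langle1,0\rangle$ and $u(\underline{x})=\langle0,1\rangle$. Now replace each $x$ by $[u^+(x)/\overline{x},u^-(x)/\underline{x}]$. ■

We use the first claim freely below. Call a binary lottery *good* if $\alpha_1=1$, *bad* if $\beta_1=1$, *perfect* if $\beta=0$, and *mixed* if $\alpha\ne0$ and $\beta\neq0$. Every binary lottery is good or bad, and possibly both.

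**Lemma 2** *Assume $(RW)$, $(A1)$, $(A2^\circ)$ and $(C3)$.*

*(a) Every lottery that is both good and bad is indifferent to $M$.*

*(b) Let $\lambda\in\Lambda\setminus\{0,1\}$. Let $\rho$ be a binary lottery that is not perfect, and that is bad or satisfies $\rho+\rho\sim\rho$. Then, for all perfect $P$ and $P'$,*
$$P+\lambda\rho\ \sim\ P'+\lambda\rho\ \sim\ P+\lambda(\rho+\rho).$$

**Proof.** (a) Let $\pi$ and $\pi'$ be both good and bad. By rule 2 we may assume that the root of $\pi$ has a branch $1/\overline{x}$ and a branch $1/\underline{x}$. By $(A2^\circ)$, $\overline{x}\succ\overline{x}+\pi'$ and $\underline{x}+\pi'\succ\underline{x}$. Substituting in the first branch gives $\pi\succsim\pi+\pi'$, and substituting in the second gives $\pi+\pi'\succsim\pi$. Exchanging the roles of the two lotteries, we get $\pi\sim\pi+\pi'\sim\pi'$.

(b) Put $\tau=\rho+\overline{x}$ if $\rho$ is bad, and $\tau=\rho$ otherwise. Then $\tau+\rho\succsim\rho$. This follows from (a) if $\rho$ is good and bad, from $(A2^\circ)$ if it is only bad, and from the hypothesis otherwise. Since $P+\lambda\tau$ is not perfect, $(A2^\circ)$ gives $P'\succ P+\lambda\tau$. Hence
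$$P'+\lambda\rho\ \succsim\ (P+\lambda\tau)+\lambda\rho\ \sim\ P+\lambda(\tau+\rho)\ \succsim\ P+\lambda\rho .$$
Exchanging $P$ and $P'$ shows that all these lotteries are indifferent.

If $\rho$ is not bad, this is the claim. If $\rho$ is bad, then $\tau+\rho\sim M$ by (a), so $P+\lambda\rho\sim P+\lambda M$. The same applies to the bad lottery $\rho+\rho$, and the claim follows. ■

**Theorem 2** *Assume $(RW)$, $(A1)$, $(A2^\circ)$ and $(C3)$. Every mixed lottery satisfies $\pi+\pi\sim\pi$. Every good mixed lottery satisfies $\pi+P\sim\pi$ for all perfect $P$.*

**Proof.** Exchanging $\overline{x}$ with $\underline{x}$ and reversing $\succsim$ preserves the assumptions. So we may suppose that $\pi$ is good. We use induction on the largest number of weights other than $1$ on a trajectory.

Case 1: $\pi$ is also bad. Both claims follow from Lemma 2(a).

Case 2: $\pi$ is not bad. Flatten the branches of weight $1$, delete those of weight $0$, and gather those that lead to perfect lotteries. This gives
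$$\pi\sim P_0+\lambda_1\rho_1+\dots+\lambda_m\rho_m ,$$
where $P_0$ is perfect, $m\ge1$, $\lambda_i\notin\{0,1\}$, and no $\rho_i$ is perfect. Each $\rho_i$ is either bad, or good and mixed. In the latter case $\rho_i+\rho_i\sim\rho_i$ by induction. Lemma 2(b) therefore applies to every $\rho_i$.

Applied to $P_0+\lambda_1\rho_1$, the lemma lets us replace $P_0$ by any perfect lottery. Replacing it by $P_0+P$ gives $\pi+P\sim\pi$. Replacing it by a sum of $m$ copies of $\overline{x}$ gives $\pi\sim B_1+\dots+B_m$, where $B_i=\overline{x}+\lambda_i\rho_i$. By the lemma again,
$$B_i+B_i\sim(\overline{x}+\overline{x})+\lambda_i(\rho_i+\rho_i)\sim B_i .$$
Hence $\pi+\pi\sim\pi$. ■

Lemma 2(a) also shows that $\overline{x}+M\sim\underline{x}+M$, although $\overline{x}\succ\underline{x}$. Under $(RW)$, then, no refinement of PU that satisfies $(A1)$ and $(C3)$ preserves strict preferences in mixtures. The optimistic and pessimistic utilities, taken separately, do have such refinements (see Section 5).

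## 4 A NEW AXIOMATIZATION

A *threshold set* is a set $\Theta$ with $V\subseteq\Theta\subseteq L$ that contains every monomial dividing one of its nonzero members. It defines a total preorder on $L$:
$$g\ge_\Theta g'\iff\text{there is no }c\in\Theta\text{ with }g\le c<g' .$$
Equivalently, $\Theta(g)\supseteq\Theta(g')$, where $\Theta(g)=\{c\in\Theta:c<g\}$.

The choice $\Theta=V$ compares heights, and $\Theta=L$ gives leximin. For $d\ge1$, taking $0$ and the monomials with at most $d$ factors gives leximin on the $d$ lowest degrees of a trajectory.

**Lemma 3** *A preorder $\trianglerighteq$ on $L$ equals $\ge_\Theta$ for some threshold set $\Theta$ if and only if:*

*(i) $g\ge g'\Rightarrow g\trianglerighteq g'$;*

*(ii) $g\trianglerighteq g'\Rightarrow t_jg\trianglerighteq t_jg'$ for every $j$;*

*(iii) $h(g)>h(g')\Rightarrow$ not $g'\trianglerighteq g$.*

**Proof.** ($\Rightarrow$) Property (i) is clear, and (iii) follows from $(F2)$ with the threshold $h(g')$.

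For (ii), fix $j$ and $c\in\Theta$. We define $c'\in\Theta$ such that $t_jf\le c\iff f\le c'$ for all $f\in L$. If $c=0$, take $c'=0$. If $c\neq0$ and $t_j$ divides $c$, take $c'=c/t_j$. Otherwise, obtain $c'$ from $c$ by deleting the factors $t_i$ with $i>j$. In this last case, for $f\ne0$, both inequalities say that the first $j-1$ exponents of $f$ are lexicographically at least those of $c$. Now $t_jg\le c<t_jg'$ implies $g\le c'<g'$, which proves (ii).

($\Leftarrow$) By (i), $\trianglerighteq$ is total and its equivalence classes are intervals. Each class has a greatest element by $(F1)$. Let $\Theta$ be the set of these elements. For $g<g'$, the two lie in the same class exactly when no $c\in\Theta$ satisfies $g\le c<g'$. So $\trianglerighteq$ is given by the displayed formula.

By (iii), the class of $v\in V$ contains only elements of height $v$, so $v\in\Theta$ by $(F2)$. Finally, let $c=dc'$ be a nonzero member of $\Theta$. If some $f>c'$ were equivalent to $c'$, then $df>c$ would be equivalent to $c$ by (ii), which is impossible. Hence $c'\in\Theta$. ■

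For a monomial $g$, let $G_g$ be a lottery obtained from $M$ by applying $\pi\mapsto\overline{x}+t_j\pi$ once for each factor $t_j$ of $g$. It is good and mixed, and its second RPU component is $g$. Put $G_0=\overline{x}$.

**Lemma 4** *Assume $(RR)$, $(A1)$, $(A2^\circ)$ and $(C3)$. Then $g\ge g'$ implies $G_{g'}\succsim G_g$, and every good mixed lottery $\pi$ is indifferent to $G_{\beta_1}$.*

**Proof.** We first show that two good mixed lotteries $\pi,\pi'$ with $\beta=\beta'$ are indifferent. Let $P$ and $P'$ be obtained from $\pi$ and $\pi'$ by replacing every consequence with $\overline{x}$. Both $\pi+P'$ and $\pi'+P$ have value $\langle\alpha+\alpha'+\beta,\beta\rangle$. By Theorem 2 and $(RR)$,
$$\pi\sim\pi+P'\sim\pi'+P\sim\pi' .$$
In particular, the order of the factors in $G_g$ does not matter, and $G_{t_jg}\sim\overline{x}+t_jG_g$ for $g\ne0$.

Now let $g>g'$. If $g'=0$, then $G_{g'}\succ G_g$ by $(A2^\circ)$. Otherwise write $g=cf$ and $g'=cf'$ as in $(F3)$. Axiom $(A2^\circ)$ gives $G_{f'}\succ G_f$. Applying $(C3)$ once for each factor of $c$ gives $G_{g'}\succsim G_g$.

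For $g\ge g'>0$, this and Theorem 2 yield
$$G_g\sim G_g+\overline{x}\ \succsim\ G_g+G_{g'}\ \succsim\ G_g+G_g\sim G_g .$$
So $G_g+G_{g'}\sim G_g$. If $\beta$ has $m$ monomials, the first paragraph gives $\pi\sim G_{\beta_1}+\dots+G_{\beta_m}$. We can now remove the terms after the first, one at a time. ■

The comparison of two lotteries that both yield $\overline{x}$ for sure, or both yield $\underline{x}$ for sure, is settled by one more axiom.

$(S)$ (Certainty) For $x\in\{\overline{x},\underline{x}\}$, a lottery whose trajectories all end in $x$ is indifferent to $x$.

We call a pair of lotteries *extreme* if both have PU value $\langle1,0\rangle$ or both have PU value $\langle0,1\rangle$. Our main theorem shows that $(S)$ is needed only for such pairs.

**Theorem 3** *Let $V\subseteq\Lambda\subseteq L$. Under $(RR)$, $\succsim$ satisfies $(A1)$, $(A2^\circ)$, $(C3)$, $(B4)$ and $(S)$ if and only if there are a basic utility assignment $u$ and threshold sets $\Theta^+,\Theta^-$ such that, for all $\pi$ and $\pi'$,*
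$$\pi\succsim\pi'\iff\alpha_1\ge_{\Theta^+}\alpha'_1\ \text{ and }\ \beta'_1\ge_{\Theta^-}\beta_1 .\tag{1}$$
*Without $(S)$, the other four axioms still imply (1) for every pair that is not extreme.*

**Proof.** We begin with a remark, valid for all threshold sets. Suppose $PU(\pi)>PU(\pi')$. Either $h(\beta)<h(\beta')$ and $\alpha_1=1$, or $h(\alpha)>h(\alpha')$ and $\beta'_1=1$. In both cases $\alpha_1\ge\alpha'_1$ and $\beta_1\le\beta'_1$. By (i) and (iii) of Lemma 3, the right side of (1) holds for $(\pi,\pi')$ and fails for $(\pi',\pi)$.

($\Rightarrow$) Take $u$ from Lemma 1. It suffices to consider binary lotteries. Define
$$g\trianglerighteq^-g'\iff G_{g'}\succsim G_g .$$
This preorder satisfies (i) of Lemma 3 by Lemma 4, and (iii) by $(A2^\circ)$. Property (ii) follows from $(C3)$ when $g,g'\ne0$. It follows from (i) when $g'=0$, and by (iii) no other case can occur. Hence $\trianglerighteq^-$ equals $\ge_{\Theta^-}$ for some threshold set $\Theta^-$.

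Exchanging $\overline{x}$ with $\underline{x}$ and reversing $\succsim$, we obtain in the same way a threshold set $\Theta^+$ that compares the values of $\alpha_1$ for bad lotteries. We now check (1).

Case 1: $PU(\pi)\ne PU(\pi')$. Both sides of (1) follow the order of PU, by $(A2^\circ)$ and the remark.

Case 2: the PU values are equal and the pair is not extreme. Both lotteries are then mixed, and they are both good or both bad. If they are good, then $\alpha_1=\alpha'_1=1$, and Lemma 4 gives
$$\pi\succsim\pi'\iff G_{\beta_1}\succsim G_{\beta'_1}\iff\beta'_1\ge_{\Theta^-}\beta_1 .$$
The bad case is symmetric.

Case 3: the pair is extreme. The right side of (1) holds, and $(S)$ gives the left side.

($\Leftarrow$) The relation defined by (1) is a preorder that depends only on RPU. It satisfies $(S)$ by inspection and $(A2^\circ)$ by the remark. It satisfies $(B4)$ because $x$ and $[u^+(x)/\overline{x},u^-(x)/\underline{x}]$ have the same RPU.

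For $(C3)$, let $RPU(\sigma)=\langle\gamma,\delta\rangle$. The leading monomials of the RPU of $[\lambda/\pi,\mu/\sigma]$ are $\max(\lambda\alpha_1,\mu\gamma_1)$ and $\max(\lambda\beta_1,\mu\delta_1)$. Multiplication by $\lambda$ preserves $\ge_\Theta$, by Lemma 3(ii). Taking the maximum with a fixed element preserves it too, since $\Theta(\max(f,g))=\Theta(f)\cup\Theta(g)$. This proves $(C3)$. ■

For $\Lambda=L$ the theorem has the same domain as Theorem 1. For $\Lambda=V$ its axioms involve only the lotteries that arise in ordinary possibilistic decision trees.

Define the *leading possibilistic utility* by $LPU(\pi)=\langle\alpha_1,\beta_1\rangle$, with $LPU(\pi)\ge LPU(\pi')$ when $\alpha_1\ge\alpha'_1$ and $\beta_1\le\beta'_1$. This order is total, because one component of each value equals $1$. LPU is an algebraic expected utility in the sense of Weng (2006), over the semiring $(L,\max,\cdot)$. The next result shows that it cannot be improved.

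**Corollary 1** *LPU satisfies $(RR)$, $(A1)$, $(A2^\circ)$, $(C3)$ and $(B4)$. Let $\succsim$ be any relation that satisfies them, with assignment $u$, and let $\pi,\pi'$ be a pair that is not extreme.*

*(a) $\pi$ and $\pi'$ are comparable, and $\pi\succ\pi'$ implies $LPU(\pi)>LPU(\pi')$.*

*(b) If $(RR)$ is read with repetitions deleted, then $\pi\succsim\pi'\iff PU(\pi)\ge PU(\pi')$.*

**Proof.** LPU is the case $\Theta^+=\Theta^-=L$ of (1). Part (a) follows from Theorem 3 and Lemma 3(i).

In (b), lotteries with the same $\hat\pi$ still have the same reduction, so Theorem 3 applies. Moreover $G_{t_j^N}$ and $G_{t_j}$ now have the same reduction for all $N\ge1$. A monomial of height $t_j$ lies between $t_j^N$ and $t_j$ for large $N$. Thus $\ge_{\Theta^-}$ only compares heights, and by symmetry so does $\ge_{\Theta^+}$. ■

**Example 2** *Weng (2005) motivates $(RR)$ by the wish to prefer $[1/\overline{x},0.1/[1/\overline{x},0.5/\underline{x}]]$ to $[1/\overline{x},0.1/\underline{x}]$. LPU does so, since the trajectory $(0.1,0.5)$ is below $(0.1)$ in leximin. He also wishes to prefer $\overline{x}+y$ to $y$ when $u(y)=\langle1,0.1\rangle$. These two lotteries have the same LPU. By Corollary 1, no relation satisfying its five conditions can separate them.*

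## 5 FULLY DISCRIMINATING CRITERIA

We now give up $(A2^\circ)$ and keep the other feature of Theorem 1, namely that distinct RPU values are never tied. In this section $\Lambda=L$.

$(C1)$ (Total preorder) $\succsim$ is reflexive, transitive and complete.

$(C2)$ (Full discrimination) Indifferent binary lotteries have the same RPU.

$(C5)$ (Dominance) If $\pi\succsim\pi'$, and $\gamma,\delta\in W$ satisfy $h(\gamma)>h(\delta)$, then $\sigma+\gamma\pi+\delta\pi'\succsim\sigma+\delta\pi+\gamma\pi'$.

Axioms $(C1)$ and $(C2)$ extend to refined lotteries two of the axioms that Weng (2005) uses for PU. Axiom $(C5)$ asks that the better lottery be placed on the more plausible branch.

Order the ring $A=\mathbb{Z}[t_1,\dots,t_k]$ by calling a polynomial positive when its greatest monomial has a positive coefficient. Let $K$ be its ordered field of fractions. The proof below adapts the cone argument of Hausner (1954).

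**Theorem 4** *Under $(RR)$, $\succsim$ satisfies $(C1)$, $(C2)$, $(C3)$, $(B4)$ and $(C5)$ if and only if there are a basic utility assignment $u$, an ordered field $F\supseteq K$, and $\overline{w},\underline{w}\in F$ linearly independent over $K$, such that*
$$\pi\succsim\pi'\iff\alpha\,\overline{w}+\beta\,\underline{w}\ \ge\ \alpha'\,\overline{w}+\beta'\,\underline{w}.\tag{2}$$

**Proof.** ($\Leftarrow$) The criterion is linear in $\hat\pi$, which gives $(C1)$, $(C3)$ and $(B4)$. Linear independence gives $(C2)$. Axiom $(C5)$ holds because $h(\gamma)>h(\delta)$ implies $\gamma-\delta>0$.

($\Rightarrow$) By Lemma 1 and $(RR)$, we may identify lotteries with the pairs $p\in W^2$ that have a nonzero constant term in some component. By $(C1)$ and $(C2)$ these pairs are linearly ordered. By Lemma 1 and $(C2)$,
$$p\succ q\iff s+\gamma p\succ s+\gamma q\qquad\text{for every lottery $s$ and every }\gamma\in W\setminus\{0\}.$$

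Let $C=\{p-q:p\succ q\}\subseteq A^2$. If $p-q=p'-q'$ and $p\succ q$, then $p'+q=p+q'\succ q+q'$, so $p'\succ q'$. Hence $p\succ q\iff p-q\in C$. Every $z\in A^2$ is a difference of two lotteries. So for $z\neq0$, exactly one of $z$ and $-z$ lies in $C$. The displayed equivalence also shows that $C$ is closed under addition and under multiplication by $W\setminus\{0\}$.

We claim that $C$ is closed under multiplication by every positive $a\in A$. Let $z\in C$. By $(C5)$ and $(C2)$, $(\gamma-\delta)z\in C$ whenever $h(\gamma)>h(\delta)$. By $(F3)$, it follows that $(g-Ng')z\in C$ for all monomials $g>g'$ and all $N\ge1$.

If $a\in W$, the claim is known. Otherwise write $a=g+b-(g_1+\dots+g_N)$, where $g$ is the greatest monomial of $a$, $b\in W$, and each $g_i$ is a monomial below $g$. Then
$$Na\,z=\sum_{i=1}^N(g-Ng_i)z+Nb\,z\in C .$$
So $-az\notin C$, and the claim follows. For $a>0$ we thus have $az\in C\iff z\in C$.

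Changing the sign of a coordinate preserves these properties of $C$, and only changes the sign of $\overline{w}$ or $\underline{w}$ in (2). We may therefore assume that $(1,0)$ and $(0,-1)$ lie in $C$. Then $C$ contains every nonzero $(a,b)$ with $a\ge0\ge b$.

Let $a,b,a',b'>0$, with $(a,b)\in C$ and $a'/b'\ge a/b$. Then
$$b\,(a',b')=b'(a,b)+(ba'-ab',0)\in C ,$$
so $(a',b')\in C$. There is therefore an upward closed set $J$ of positive elements of $K$ such that, for $a,b>0$, $(a,b)\in C\iff a/b\in J$.

Consider the conditions $\rho<r$ for $r\in J$, and $r<\rho$ for all other $r\in K$. Any finite number of them can be met in $K$. By the compactness theorem, they are all met by some $\rho$ in an ordered field $F\supseteq K$. Necessarily $\rho>0$ and $\rho\notin K$. The equivalence $(a,b)\in C\iff a-\rho b>0$ now holds when $a,b>0$ and when $a\ge0\ge b$. Passing to $-(a,b)$ covers the remaining cases. Take $\overline{w}=1$ and $\underline{w}=-\rho$. ■

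The criteria (2) tie exactly the same lotteries as RPU, and they preserve strict preferences in mixtures with nonzero weight. They are weighted sums $\sum_x\hat\pi(x)w(x)$, where $w=u^+\overline{w}+u^-\underline{w}$.

In the natural case $\overline{w}=1$ and $\underline{w}=-\rho<0$, the number $\rho$ measures pessimism. If $\rho$ exceeds every element of $K$, the criterion minimizes $\beta$ first, and so refines the pessimistic ranking by $h(\beta)$. If $\rho$ is below every positive element of $K$, it maximizes $\alpha$ first, and so refines the optimistic ranking by $h(\alpha)$. These two cases are leximax–leximin comparisons of the kind studied by Ben Amor et al. (2019). By Lemma 2(a), no choice of $\overline{w}$ and $\underline{w}$ refines PU.

## 6 AN EXPECTED UTILITY THAT REFINES PU

The remaining possibility is to give up the reduction rule. We normalize the weights at each node and define $E(\pi)\in K$ by
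$$E(x)=\frac{u^+(x)}{u^+(x)+u^-(x)},\qquad E([\lambda_1/\pi_1,\dots,\lambda_m/\pi_m])=\frac{\sum_i\lambda_iE(\pi_i)}{\sum_i\lambda_i}.$$
This is an expected utility with infinitesimal probabilities. Reading qualitative degrees as orders of magnitude is a familiar idea (Wilson (1995); Giang and Shenoy (2000)).

**Proposition 1** *The ranking by $E$ satisfies $(C1)$, $(A2^\circ)$, $(C3)$, $(B4)$ and $(S)$, and preserves strict preferences in mixtures with nonzero weight. Moreover, $LPU(\pi)>LPU(\pi')$ implies $E(\pi)>E(\pi')$.*

**Proof.** Only the last claim needs an argument. It implies $(A2^\circ)$, and the other properties are immediate from the definition.

Define the leading monomial of a nonzero fraction as the quotient of those of its numerator and denominator, and order such quotients by leximin on integer exponents. On nonnegative elements of $K$, this map turns sums into maxima and products into products. An element with a larger leading monomial is larger.

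Every denominator in the definition of $E$ has leading monomial $1$. By induction on $\pi$, the elements $E(\pi)$ and $1-E(\pi)$ are nonnegative and have leading monomials $\alpha_1$ and $\beta_1$. So each of $\alpha_1>\alpha'_1$ and $\beta_1<\beta'_1$ implies $E(\pi)>E(\pi')$. ■

On any finite set of lotteries, the same ranking is given by a real expected utility. It suffices to set $t_i=\varepsilon^{N^{k-i}}$, with $N$ large and then $\varepsilon>0$ small, since this preserves the signs of finitely many polynomials.

The criterion $E$ makes both strict comparisons of Example 2. It avoids Theorem 2 by violating $(RW)$: it gives the value $3/4$ to $[1/\overline{x},1/M]$ and $2/3$ to $[1/\overline{x},1/\overline{x},1/\underline{x}]$.

## 7 CONCLUSION

Refined reduction, refinement of PU, weak independence and full discrimination cannot hold together. RPU gives up weak independence. Theorem 3 describes the criteria that give up full discrimination: their order is derived from the axioms, completeness follows outside extreme pairs, and LPU is the finest of them. Theorem 4 describes, under a dominance axiom, those that give up the refinement of PU. Proposition 1 shows that a change of reduction rule allows an expected utility to refine PU.

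Both representation theorems retain the continuity axiom $(B4)$. We have not classified the relations on refined lotteries that violate it, nor given an axiomatization of $E$.
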